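\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\rd}[1]{\lfloor #1\rceil}
\newcommand{\dig}{\operatorname{dig}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Kolmogorov Superpositions with Almost Lipschitz Inner Functions:\\ Optimal Outer Smoothness and Additive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Kolmogorov's theorem writes every continuous function of $d$ variables as an additive model in finitely many fixed features, each of which is itself additive. Two objections have long been raised against its use in learning. The inner functions, which define the features, cannot be continuously differentiable. The outer functions, which have to be learned, may be very rough even if the target is smooth. Published exact representations that transfer smoothness to the outer functions use discontinuous inner functions and stop at Lipschitz targets.

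We show that both layers can have almost the best possible regularity at the same time. For every $d\ge2$, every $\beta>0$, and every $\alpha<\beta/d$, we construct finitely many inner functions, Lipschitz up to a logarithmic factor, such that every $\beta$-smooth function has an exact representation with $\alpha$-smooth outer functions. The outer functions depend linearly on the target, and the bound $\beta/d$ cannot be raised. As a consequence, a kernel method with an additive kernel on these features learns $\beta$-smooth regression functions with a rate exponent arbitrarily close to the minimax exponent, for every input distribution.
\end{abstract}

\section{Introduction}

Additive models are among the best understood tools of nonparametric learning, because their components can be estimated at one-dimensional rates \citep{Stone85}. Additivity is usually regarded as a strong assumption. After a suitable change of features, however, it always holds. \citet{Kolmogorov57} constructed continuous \emph{inner functions} $\psi_{q,p}$ such that every continuous $f:[0,1]^d\to\R$ can be written as
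\begin{equation}\label{KA}
 f(x_1,\dots,x_d)=\sum_{q=1}^{Q} g_q\Big(\sum_{p=1}^d\psi_{q,p}(x_p)\Big)
\end{equation}
with $Q=2d+1$ continuous \emph{outer functions} $g_q$. Only the outer functions depend on $f$. The formula describes a network with two hidden layers \citep{Hecht87}, and it is the model for Kolmogorov--Arnold networks \citep{Liu24}.

Whether (\ref{KA}) says anything about learning depends on the regularity of its ingredients. \citet{Girosi89} argued that it does not. Two difficulties are central to this debate.
\emph{(i)} The inner functions can be Lipschitz continuous \citep{Fridman67}, but they cannot be continuously differentiable, even if only polynomials are to be represented \citep{VH67}.
\emph{(ii)} The classical proofs give no useful smoothness of $g_q$, however smooth $f$ is. Without such smoothness there is no rate of approximation or estimation.

Much of the later work avoids the second difficulty. One approach is to assume regularity of the outer functions, see \citet{MY20}, \citet{LaiShen21}, and \citet{Liu24}. \citet{LaiShen21} name it as an open problem to describe the functions that satisfy such an assumption. Another approach gives up exactness and lets the inner functions or the size of the network change with the accuracy, see \citet{Kurkova92}, \citet{Song25}, and \citet{Kratsios25}.

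The closest earlier result is due to \citet{SH21}. For $\beta\le1$, he represents every $\beta$-H\"older function exactly, with one outer function of H\"older exponent $\beta\log2/(d\log3)$ on the Cantor set. His inner function reads binary digits and is discontinuous. He also shows that additional smoothness of the target does not improve his outer function, and he points to an apparent discrepancy between multivariate and univariate approximation for $\beta>1$. We know of no published exact representation with continuous inner functions that guarantees a positive H\"older exponent of the outer functions on a whole smoothness class.

The main goal of this paper is to determine how regular the two layers can be when $Q$ is allowed to be any finite number. We prove that the outer functions can have any smoothness $\alpha<\beta/d$, for all $\beta>0$, while the inner functions are H\"older continuous with \emph{every} exponent below one. Smoothness above $\beta/d$ is impossible for the outer layer, and smoothness above one is impossible for the inner layer. On the level of exponents, there is therefore no trade-off between the layers.

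Section \ref{sec:background} recalls the facts that we need. Section \ref{sec:main} states the representation theorem, its optimality, and the resulting learning rate. Section \ref{sec:examples} gives examples and illustrates the construction, and Section \ref{sec:discussion} discusses its limits. The proofs are collected in the Appendix.

\section{Background on superpositions and additive kernels}\label{sec:background}

For $\beta>0$, let $l=\lceil\beta\rceil-1$. The \emph{H\"older space} $C^\beta$ on a cube or on $\R^d$ consists of the functions whose derivatives up to order $l$ are bounded and whose derivatives of order $l$ are H\"older continuous with exponent $\beta-l$. Its norm is the maximum of these bounds and H\"older constants. Thus $\beta=1$ means Lipschitz continuity. Distances between vectors are taken in the maximum norm.

We use three known results. The first two limit what can be expected from (\ref{KA}). The third describes the reproducing kernel Hilbert space (RKHS) of an additive kernel.

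\begin{Theorem}\label{thm:known}\hfill
\begin{enumerate}
\item[(i)] \textup{\citep{KT59}} The logarithm of the $\delta$-covering number, in the supremum norm, of the unit ball of $C^\beta([0,1]^d)$ is of exact order $\delta^{-d/\beta}$ as $\delta\to0$.
\item[(ii)] \textup{\citep{VH67}} For continuously differentiable functions $\Psi_1,\dots,\Psi_Q$ on a planar region, there is a polynomial that is not of the form $\sum_q g_q\circ\Psi_q$ with continuous $g_q$.
\item[(iii)] \textup{\citep[Theorem 2]{CH10}} Let $k_0$ be a kernel on $\R$ with RKHS $H_0$. Then $k(z,z')=\sum_{q=1}^Q k_0(z_q,z'_q)$ is a kernel on $\R^Q$. Its RKHS $H$ consists of the functions $h(z)=\sum_q h_q(z_q)$ with $h_q\in H_0$, and $\|h\|_H^2\le\sum_q\|h_q\|_{H_0}^2$.
\end{enumerate}
\end{Theorem}

\section{Smooth functions as additive models}\label{sec:main}

\subsection{Model and assumptions}

Given inner functions, we define the \emph{features}
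$$\Psi_q(x)=\sum_{p=1}^d\psi_{q,p}(x_p),\qquad \Psi=(\Psi_1,\dots,\Psi_Q).$$
The features may depend neither on the target nor on an accuracy or a sample size. We also want one system of features to serve a whole range of smoothness classes.

\medskip\noindent
\textbf{Main assumptions.} \emph{The dimension $d\ge2$, the numbers $0<\beta_0\le\beta_1<\infty$, and a tolerance $\gamma\in(0,1)$ are fixed. For $\beta\in[\beta_0,\beta_1]$ we write}
$$\alpha=(1-\gamma)\,\beta/d.$$

\subsection{Representation}

The following theorem is our main result.

\begin{Theorem}[Representation]\label{thm:main}
Under the main assumptions, there are $Q\in\N$, constants $C,\kappa>0$, and functions $\psi_{q,p}:[0,1]\to\R$, $1\le q\le Q$, $1\le p\le d$, with the following properties.
\begin{enumerate}
\item[(i)] For all $x\ne x'$ in $[0,1]$,
$$|\psi_{q,p}(x)-\psi_{q,p}(x')|\le C\,|x-x'|\,\Big(\log\frac{e}{|x-x'|}\Big)^{\kappa}.$$
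\item[(ii)] For every $\beta\in[\beta_0,\beta_1]$, there is a bounded linear map
$$C^\beta([0,1]^d)\to C^\alpha(\R)^Q,\qquad f\mapsto(g_1,\dots,g_Q),$$
such that (\ref{KA}) holds at every $x\in[0,1]^d$.
\end{enumerate}
\end{Theorem}

There is no restriction to $\alpha\le1$, so the outer functions can have any prescribed number of derivatives if $f$ is smooth enough. One can also use a single outer function. To this end, shift the features so that their ranges are disjoint, and join the $g_q$ by smooth cutoffs.

The next statement is a routine consequence of Theorem \ref{thm:known}. It shows that both exponents in Theorem \ref{thm:main} are the right ones.

\begin{Theorem}[Optimality]\label{thm:opt}
Let $d\ge2$ and $a,\beta>0$. Suppose that the $\psi_{q,p}$ are finitely many bounded functions and that every $f\in C^\beta([0,1]^d)$ has a representation (\ref{KA}) with $g_q\in C^a(\R)$. Then $a\le\beta/d$, and at least one $\psi_{q,p}$ is not continuously differentiable.
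\end{Theorem}

\subsection{Learning rates}

Take the features of Theorem \ref{thm:main}. After an affine change, they have values in $[0,1/2]$. The outer functions can then be cut off and extended with period one, at the cost of a constant factor in their norms. Fix $r>\max\{1/2,\beta_1/d\}$ and consider the periodic Sobolev kernel
$$k_0(z,z')=\sum_{j\in\Z}(1+j^2)^{-r}\cos\big(2\pi j(z-z')\big).$$
Let $H$ be the additive RKHS from Theorem \ref{thm:known}(iii). For independent observations $(X_1,Y_1),\dots,(X_n,Y_n)$ with distribution $\mathrm P$ on $[0,1]^d\times\R$, define
$$h_n=\arg\min_{h\in H}\ \frac1n\sum_{i=1}^n\big(Y_i-h(\Psi(X_i))\big)^2+\lambda_n\|h\|_H^2 .$$

\begin{Theorem}[Learning rate]\label{thm:learn}
Let the main assumptions hold and let $\beta\in[\beta_0,\beta_1]$. Suppose that $f(x)=\mathbb E(Y\mid X=x)$ satisfies $\|f\|_{C^\beta}\le M$ and that $\operatorname{Var}(Y\mid X)\le M^2$ almost surely. Choose $\lambda_n=n^{-2r/(2\alpha+1)}$, and let $\hat f_n$ be $h_n\circ\Psi$ clipped to $[-M,M]$. Then
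$$\mathbb E\int(\hat f_n-f)^2\,d\mathrm P_X\le C\,M^2\,n^{-2\alpha/(2\alpha+1)},$$
where $C$ does not depend on $n$, $M$, or $\mathrm P$.
\end{Theorem}

As $\gamma\to0$, the exponent tends to the minimax exponent $2\beta/(2\beta+d)$ of \citet{Stone82}. No additive structure is assumed for $f$.

\section{Examples}\label{sec:examples}

\subsection{Lipschitz and smoother outer functions}

Let $\beta>d$. For small $\gamma$, every $f\in C^\beta$ has Lipschitz outer functions. This is the kind of regularity that \citet{LaiShen21} assume for Lorentz's inner functions. With our inner functions, it follows from ordinary smoothness of $f$. For $\beta<d$, no finite system of bounded inner functions has this property, by Theorem \ref{thm:opt}.

Similarly, $\beta>4d$ gives outer functions with four bounded derivatives. Cubic splines with $m$ equidistant knots in the outer layer then approximate $f$ uniformly with error $O(m^{-4})$. Refining the grid changes neither the width of the network nor its first layer.

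\subsection{Digits from triangle waves}

A small example shows how the proof reads digits without discontinuities. Fix $b>0$ and put $w(z)=\dist(z,b\Z)$. This function is $1$-Lipschitz. At every point, one of the two linear combinations
$$z-w(z),\qquad z+w(z)$$
equals the multiple of $b$ nearest to $z$. Triangle waves at several scales therefore make every digit of $z$ available as a linear combination of Lipschitz functions. Which combination is correct depends on $z$, so the wrong ones must be switched off.

For this we use differences. If $g$ has period $\Lambda$, then
$$g(t+s)-g(t)$$
vanishes for all $t$ when the \emph{switch} $s$ lies in $\Lambda\Z$. If instead $g$ is linear with slope $a$ on the interval between $t$ and $t+s$, the difference equals $as$. Thus $t$ can act as an address at which the coefficient $a$ is stored. Higher differences produce higher monomials and vanish to higher order near $\Lambda\Z$.

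The main difficulty is that finitely many inner functions must serve all scales. A later perturbation of an inner function changes the output of all earlier terms. We therefore regard $x$ and the values of the inner functions as independent variables. At each stage we cancel the Taylor polynomial of the residual in \emph{all} these variables, including the waves and switches of that same stage.

Several ingredients are borrowed. Storing a location in interleaved digits is standard in proofs of (\ref{KA}), and it is explicit in \citet{SH21}. Triangle waves were used to build polynomials by \citet{Yarotsky17}. Generating monomials by differences is classical for ridge functions \citep{Pinkus15}. Our switches form a superimposed code in the sense of \citet{KS64}. The iteration over rapidly decreasing scales resembles that of \citet{Nash54}.

\section{Discussion}\label{sec:discussion}

The roughness of the outer functions in the classical constructions is not forced by the form (\ref{KA}). Exactness and fixed, almost Lipschitz inner functions are compatible with outer smoothness arbitrarily close to $\beta/d$. The curse of dimensionality remains, and it appears as the division of the smoothness by $d$.

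The price is the number of terms. Our $Q$ depends on $d$, $\beta_0$, $\beta_1$, and $\gamma$, and it is extremely large, as are $C$ and $\kappa$. The inner functions are not monotone in general. Theorem \ref{thm:learn} should therefore be read as a statement about the statistical power of the architecture, not as a practical method. We make no claim for $Q=2d+1$. We also do not treat the two boundary cases, namely exactly Lipschitz inner functions and outer smoothness exactly $\beta/d$.

\appendix
\section*{Appendix: Proofs}

For $u:[0,1]\to\R^N$ and $x\in[0,1]^d$, put
$$\Gamma_u(x)=\big((x_1,u(x_1)),\dots,(x_d,u(x_d))\big)\in\R^{d(N+1)} .$$
Let $T(u,\delta)$ be the set of points within distance $\delta$ of $\Gamma_u([0,1]^d)$. If $t$ is a linear form on $\R^{d(N+1)}$, then $t(\Gamma_u(x))$ is a sum of functions of the single coordinates $x_p$. All our features will be of this form.

The proof of Theorem \ref{thm:main} iterates the following proposition. It is essential that the exponent $24dD^2$ below does not depend on $I$, and that $N$ and $\cV$ do not depend on $b$.

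\begin{Proposition}\label{prop:step}
Let $D,E,I$ be positive integers with $I\ge E+3$, and put
$$K=(d-1)(I+2)+E+2D+7 .$$
There are $N\in\N$, a finite set $\cV$ of linear forms on $\R^{d(N+1)}$, and constants $b_*,C_*$, all depending only on $d,D,E,I$, with the following property.

Let $b\ge b_*$ and $L$ be powers of $3$ with $D+2\le L\le b$, and put
$$\eta=b^{-K-I},\qquad \sigma=b^{-I},\qquad \rho=b^{-E}.$$
For every $(L/N)$-Lipschitz map $u:[0,1]\to\R^N$, there are a $3L$-Lipschitz map $u'$ with $\|u'-u\|_\infty\le3\rho$ and a linear map $F\mapsto(g_t)_{t\in\cV}$ as follows. For a smooth function $F$ on $\R^{d(N+1)}$ with bounded derivatives of order $D+1$, define
$$Z=\sigma^{D+1}\max_{|\mu|=D+1}\|\partial^\mu F\|_\infty,\qquad A=Z+\sup_{T(u,4\rho)}|F|,\qquad A'=b^{24dD^2}A .$$
Then the functions $g_t:\R\to\R$ are smooth and satisfy
\begin{align}
 \|g_t^{(l)}\|_\infty&\le C_*A'\eta^{-l}, &&0\le l\le D+1,\label{step1}\\
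 \sup_{T(u',\delta)}\Big|F-\sum_{t\in\cV}g_t\circ t\Big|&\le C_*\big(Z+A'(\delta/\eta)^D\big), &&0<\delta\le\eta .\label{step2}
\end{align}
\end{Proposition}

\begin{proof}[Proof of Proposition \ref{prop:step}]
Constants $C$ depend only on $d,D,E,I$, and $b$ is assumed to be large compared with them. We measure all coordinates in units of $\eta$. Then $\sigma$ becomes $b^K$, and $\rho$ becomes
$$\Lambda=b^{K+I-E}.$$
Write $\rd z$ for the integer nearest to $z$. For $k\ge0$, define
$$e_k(z)=z-b^k\rd{z/b^k},\qquad \dig_k(z)=b^{-k}\big(e_{k+1}(z)-e_k(z)\big).$$
We apply these only to rationals with odd denominator, so there are no ties. For odd $a\in\N$ we have $\rd{\rd z/a}=\rd{z/a}$. It follows that $\dig_k(z)$ is the $k$-th digit of $\rd z$ in the expansion to base $b$ with digits of modulus at most $(b-1)/2$. Moreover, $\dig_k(z/b^l)=\dig_{k+l}(z)$ and $|e_k(z)|=\dist(z,b^k\Z)$.

\medskip\noindent
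\emph{Step 1: variables and frames.}
The \emph{scales} are the entries of the list
$$1/L,\ 1,\ b^{-1},\ \dots,\ b^{-(K+I+1)},$$
regarded as distinct labels even if $L=b$. A \emph{bank} is a set of $B=K(K+I+3)$ indices, one for each pair $(c,k)$ of a scale $c$ and a number $k\in\{1,\dots,K\}$. The index set $\{1,\dots,N\}$ consists of two banks and $36q_0$ further indices, called \emph{switches}. The two indices with the same pair $(c,k)$ are called \emph{twins}.

A \emph{frame} is a tuple
$$\theta=\big(\pi,v,\varsigma,(s_{c,k})\big)\in\{0,1\}\times\{1,\dots,N\}\times\{-1,0,1\}\times\{-1,1\}^B .$$
There are $6N2^B$ frames. Since $N=2B+36q_0$, we can choose $q_0$ with $q_0^2\ge6N2^B$.

Identify the switches with $\{0,\dots,5\}\times\{0,\dots,6q_0-1\}$. The $q_0^2$ sets $\{(l,a+la'):0\le l\le5\}$ with integers $0\le a,a'<q_0$ have six elements each, and two of them share at most one element. Assign different such sets to different frames. Let $W_\theta$ be the set assigned to $\theta$ with the indices $v$ and $v-1$ (modulo $N$) removed. Then
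\begin{equation}\label{code}
 |W_\theta|\ge4,\qquad |W_\theta\cap W_{\theta'}|\le1\quad(\theta\ne\theta').
\end{equation}

\noindent
\emph{Step 2: the new curve.}
Extend $u$ by $u(1)$ to the right, and use the parameter $\tau=Lx/\eta\ge0$. For $a=0,1,\dots$, let $V_a\in\Lambda\Z^N$ be the value of $u/\eta$ at $\tau=aN\Lambda$, rounded down in each coordinate. Between two consecutive such parameters, $u/\eta$ changes by at most $\Lambda$. Hence $V_{a+1}-V_a\in\{-\Lambda,0,\Lambda\}^N$.

Define a continuous path $U$ with $U(aN\Lambda)=V_a$ by moving one coordinate at a time. On the interval $[(aN+v-1)\Lambda,(aN+v)\Lambda]$, called a \emph{phase}, coordinate $v$ moves linearly to its next value and the others are constant. We call $v$ the \emph{moving index} of the phase. Its slope $\varsigma$ lies in $\{-1,0,1\}$. Throughout the phase,
\begin{equation}\label{Umod}
 U_v(\tau)\equiv\varsigma\tau,\qquad U_l(\tau)\equiv0\quad(l\ne v)\pmod\Lambda .
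\end{equation}
Also $|\eta U(Lx/\eta)-u(x)|\le2\rho$.

To an integer $m\ge0$ we attach a frame $\theta(m)$. Its entry $\pi$ is the parity of $m$. Its entries $v,\varsigma$ are those of the phase containing $[m,m+1]$. Its entry $s_{c,k}$ is the sign of $e_k(cm)$, with sign $+1$ at zero. For a switch $w$, put
$$h_w(\tau)=\max_{m:\,w\in W_{\theta(m)}}\min\big\{1,(2-2|\tau-m|)_+\big\},$$
where an empty maximum is zero. Define the curve $\Xi(\tau)\in\R^{N+1}$ by $\Xi_0(\tau)=\tau/L$ and
$$\Xi_l(\tau)=U_l(\tau)+\begin{cases}\dist(c\tau,b^k\Z),&\text{if $l$ is the index $(c,k)$ of either bank},\\ h_l(\tau),&\text{if $l$ is a switch.}\end{cases}$$
This curve is $3$-Lipschitz. Define $u'$ by $(x,u'(x))=\eta\,\Xi(Lx/\eta)$. Then $u'$ is $3L$-Lipschitz, and $\|u'-u\|_\infty\le2\rho+\sigma\le3\rho$.

Let $\tau\in[m,m+1]$. The frames $\theta(m)$ and $\theta(m+1)$ differ by parity, and we call them \emph{live}. The moving index on $[m,m+1]$ belongs to neither of their sets $W_\theta$. Therefore (\ref{Umod}) and the definition of $h_w$ give the following.
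\begin{itemize}
\item[(S1)] If $\theta$ is live and $w\in W_\theta$, then $\Xi_w(\tau)\in[0,1]+\Lambda\Z$.
\item[(S2)] For at least one live $\theta$, we have $\Xi_w(\tau)\in1+\Lambda\Z$ for all $w\in W_\theta$.
\item[(S3)] If $\theta$ is not live, then $\Xi_w(\tau)\in\Lambda\Z$ for some $w\in W_\theta$.
\end{itemize}
For (S3), use (\ref{code}): at most two elements of $W_\theta$ belong to the sets of the live frames, and at most one is the moving index.

\medskip\noindent
\emph{Step 3: a basis for each frame.}
The \emph{cell} of an integer $m\in[0,L/\eta]$ is $i=\rd{m/b^K}$. Since $0\le i\le b^{I+1}$, the cell is determined by its digits at the positions $0,\dots,I+1$. Its \emph{centre} is
$$\Xi^i=\big(b^K\rd{i/L},\,U(ib^K)\big)\in b^K\Z^{N+1}.$$
The endpoints of a phase are multiples of $b^K$, so $ib^K$ lies in the phase containing $[m,m+1]$. Hence the vector $\Xi(m)-\Xi^i$ has coordinate $0$ equal to $e_K(m/L)$. Its coordinate $l\ge1$ is $\dist(cm,b^k\Z)$ or $h_l(m)$, according to the type of $l$, plus $\varsigma e_K(m)$ if $l=v$. In particular,
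\begin{equation}\label{near}
 |\Xi(m)-\Xi^i|\le b^K .
\end{equation}

Fix a frame $\theta$. Call the first bank that does not contain $v$ \emph{active}, and write $\xi_{c,k}$ for the coordinates of $\xi\in\R^{N+1}$ in that bank. Put $\ell_{c,0}=0$ and $\ell_{c,k}=s_{c,k}\xi_{c,k}$. The \emph{basis of $\theta$} consists of the \emph{digit forms}
$$y_{c,k}=\ell_{c,k+1}-\ell_{c,k}\qquad(0\le k<K),$$
of the form $y_0=\xi_0-\ell_{1/L,K}$, and of one form $y_l$ for each $l\ge1$ outside the active bank. The form $y_l$ is obtained from $\xi_l$ by subtracting the twin coordinate if $l$ is in the other bank, and by subtracting $\varsigma\ell_{1,K}$ if $l=v$. These $N+1$ forms have integer coefficients. The system is triangular, so they are a basis of the linear forms.

If $\theta(m)=\theta$ and $i$ is the cell of $m$, then $\ell_{c,k}(\Xi(m)-\Xi^i)=e_k(cm)$ for $k\ge1$. Consequently,
\begin{equation}\label{digits}
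\begin{aligned}
 y_{c,k}(\Xi(m)-\Xi^i)&=\dig_k(cm)\,b^k\qquad(1\le k<K),\\
 |y_{c,0}(\Xi(m)-\Xi^i)-\dig_0(cm)|&\le1,\\
 |y(\Xi(m)-\Xi^i)|&\le1\qquad\text{for all other basis forms }y .
\end{aligned}
\end{equation}

\noindent
\emph{Step 4: addresses.}
We now work in $\R^{d(N+1)}$, which has one block of coordinates for each $p$. Fix frames $\theta_1,\dots,\theta_d$, and let $y$ run through the union of their bases. Call a tuple $m=(m_1,\dots,m_d)$ of integers in $[0,L/\eta]$ \emph{admissible} if $\theta(m_p)=\theta_p$ for all $p$. Its cell $i$ and the points $\Xi(m)$ and $\Xi^i$ are defined block by block.

Fix a multi-index $\mu=(\mu_y)$ with $|\mu|\le D$. Let $\cP$ consist of $0$ and of all $k$ such that a digit form $y_{c,k}$ of some block occurs in $\mu$. Since $|\cP|\le D+1$, there is a set
$$\cA\subset\{0,\dots,K-1\}\setminus\big(\cP\cup(\cP+1)\big)$$
with $K-2D-2=(d-1)(I+2)+E+5$ elements. We assign the positions in $\cA$ bijectively to the following digits of the cell:
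\begin{itemize}
\item the digits $0,\dots,I+1$ of $i_p$, for each $p<d$;
\item the digits $0,1$ and $I-E-1,\dots,I+1$ of $i_d$.
\end{itemize}
If position $k$ is assigned to digit $l$ of $i_p$, take the form $y_{c,k}$ of block $p$ with $c=b^{-(K+l-k)}$. By (\ref{digits}), its value at $\Xi(m)-\Xi^i$ is $\dig_l(i_p)b^k$ for admissible $m$. Let $\zeta$ be the sum of these forms and of the form $y_0$ of block $d$. For multi-indices $0\le j\le\mu$, put
$$t_j=\zeta+\sum_y j_y\,y .$$
The coefficients of $t_j$ are integers bounded by a constant $C$. Choose a constant $C_1\ge1$ such that $|t_j(\xi)|+48dD\le C_1$ whenever $|\xi|\le4$.

\medskip\noindent
\emph{Claim. If $m,m'$ are admissible and $t_j(\Xi(m))-t_j(\Xi(m'))$ is within $2C_1+2$ of $\Lambda\Z$, then their cells $i,i'$ are equal.}

\medskip
By (\ref{digits}),
\begin{equation}\label{expand}
 t_j(\Xi(m))=t_j(\Xi^i)+\sum_{k\in\cA}a_kb^k+\sum_{k\in\cP}z_kb^k+z .
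\end{equation}
Here the $a_k$ are the assigned digits of $i$, the $z_k$ are integers with $|z_k|\le Db/2$, $|z|\le D$, and $t_j(\Xi^i)\in b^K\Z$. Subtract the same formula for $m'$. Since $2C_1+2+2D\le b$ and $0\in\cP$, we obtain
$$\sum_{k\in\cA}(a_k-a_k')b^k+\sum_{k\in\cP}\tilde z_kb^k\equiv0\pmod{b^K}$$
with integers $|\tilde z_k|\le(D+1)b$.

Suppose that $k\in\cA$ is the smallest position with $a_k\ne a_k'$. As $k-1\notin\cP$, the terms at positions below $k$ have a sum of modulus at most $2(D+1)b^{k-1}<b^k$. This sum is divisible by $b^k$, so it is zero. Reduction modulo $b^{k+1}$ now shows that $b$ divides $a_k-a_k'$, which is impossible. Thus all assigned digits agree. This means that $i_p=i_p'$ for $p<d$, and
$$i_d-i_d'\in b^2\Z,\qquad |i_d-i_d'|<b^{I-E-1}.$$

In block $d$, the coordinate $\xi_0$ occurs only in the basis form $y_0$, and the moving coordinate occurs only in $y_v$. Their coefficients in $t_j$ are therefore integers $a\in[1,D+1]$ and $a'\in[0,D]$. Since $L$ divides $i_d-i_d'$, (\ref{Umod}) gives
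$$t_j(\Xi^i)-t_j(\Xi^{i'})\equiv b^K\Big(\frac aL+\varsigma a'\Big)(i_d-i_d')\pmod\Lambda .$$
From $0<a<L\le b$ we get $1/b\le|a/L+\varsigma a'|\le D+1$. If $i_d\ne i_d'$, the modulus of the right-hand side lies between $b^{K+1}$ and $\Lambda/2$. But by (\ref{near}) and the hypothesis of the claim, the left-hand side is within $Cb^K$ of $\Lambda\Z$. For large $b$ this is a contradiction, and the claim follows.

\medskip\noindent
\emph{Step 5: one monomial.}
Let $\tilde F(\xi)=F(\eta\xi)$. Write its Taylor polynomial of degree $D$ at $\Xi^i$ in the chosen basis as
$$P_i(\xi)=\sum_{|\mu|\le D}P_{i,\mu}\prod_y y(\xi-\Xi^i)^{\mu_y}.$$
Consider the cube of radius $b^K$ around $\Xi^i$. By (\ref{near}), its dilate by $\eta$ lies in $T(u',2\sigma)\subset T(u,4\rho)$. Thus $|\tilde F|\le A$ on this cube, and $|P_i|\le CA$ there by Taylor's theorem. Equivalence of norms on polynomials of degree at most $D$ yields
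\begin{equation}\label{coef}
 |P_{i,\mu}|\le CA\,b^{-K|\mu|}.
\end{equation}

Keep $\mu$ and $j$ as in Step 4. Let $\nu=(\nu_w)$ be a multi-index on the switches of all $d$ blocks, with $1\le|\nu|\le24dD$. For a cell $i$, let $\Omega_i$ be the union of the intervals
$$t_j(\Xi(m))+[-C_1-1,\,C_1+1]$$
over all admissible $m$ with cell $i$. These sets have three properties.
\begin{itemize}
\item By the claim, the sets $\Omega_i+\Lambda\Z$ are pairwise disjoint.
\item By (\ref{near}), $\Omega_i$ lies within $Cb^K<\Lambda/2$ of $t_j(\Xi^i)$. Its translates by $\Lambda\Z$ are therefore disjoint as well.
\item The measure of $\Omega_i$ is at most $Cb^D$. Indeed, $\zeta(\Xi(m))$ depends only on $i$. At most $D$ further basis forms occur in $t_j$, and by (\ref{digits}) each is within $1$ of one of at most $b$ values.
\end{itemize}
On each connected component of $\Omega_i$, integrate the polynomial
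$$z\mapsto P_{i,\mu}\,\big(z-t_j(\Xi^i)\big)^{|\mu|}/|\mu|!$$
$|\nu|$ times, starting from the left endpoint. By (\ref{coef}), the integrand is bounded by $CA$. The result is therefore bounded by $CAb^{D|\nu|}\le CA'$. The same bound holds for its derivatives, because its degree is bounded and the component has length at least $4$.

Multiply the result by a smooth cutoff that vanishes near the endpoints of the component, equals one at distance at least $1$ from them, and has derivatives up to order $D+1$ bounded by $C$. Add these pieces and extend with period $\Lambda$. This defines a smooth function $g_j$, linear in $F$, with
\begin{equation}\label{gbound}
 \|g_j^{(l)}\|_\infty\le CA'\qquad(0\le l\le D+1).
\end{equation}

With $\Delta_sg(z)=g(z+s)-g(z)$, define
\begin{equation}\label{Gdef}
 G_{\mu,\nu}(\xi)=\sum_{0\le j\le\mu}(-1)^{|\mu|-|j|}\binom\mu j\Big(\prod_w\Delta_{\xi_w}^{\nu_w}\,g_j\Big)\big(t_j(\xi)\big).
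\end{equation}
This is a linear combination of the functions $g_j\big(t_j(\xi)+\sum_wl_w\xi_w\big)$ with $0\le l_w\le\nu_w$. All these linear forms lie in a finite set $\cV$ that depends only on $d,D,E,I$. By periodicity, each step $\xi_w$ in (\ref{Gdef}) may be replaced by its representative $\bar\xi_w\in[-\Lambda/2,\Lambda/2)$ modulo $\Lambda$.

We need two facts about (\ref{Gdef}). First, if $\nu_w\ge D$ for some $w$, then (\ref{gbound}) gives
\begin{equation}\label{off}
 |G_{\mu,\nu}(\xi)|\le CA'|\bar\xi_w|^D\qquad\text{for all }\xi .
\end{equation}
Second, let $m$ be admissible with cell $i$. If $|\xi-\Xi(m)|\le4$, and $|\bar\xi_w|\le2$ whenever $\nu_w>0$, then
\begin{equation}\label{on}
 G_{\mu,\nu}(\xi)=P_{i,\mu}\prod_y y(\xi-\Xi^i)^{\mu_y}\prod_w\bar\xi_w^{\,\nu_w}.
\end{equation}
To see this, note that all arguments of $g_j$ lie within $C_1$ of $t_j(\Xi(m))$ once the steps are reduced modulo $\Lambda$. On that interval,
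$$g_j(z)=P_{i,\mu}\frac{(z-t_j(\Xi^i))^{|\mu|+|\nu|}}{(|\mu|+|\nu|)!}$$
up to a polynomial of degree less than $|\nu|$, which the differences annihilate. Also,
$$t_j(\xi)-t_j(\Xi^i)=\zeta(\xi-\Xi^i)+\sum_yj_y\,y(\xi-\Xi^i).$$
So (\ref{Gdef}) is $P_{i,\mu}$ times a mixed difference of order $|\mu|+|\nu|$ of the function $z^{|\mu|+|\nu|}/(|\mu|+|\nu|)!$. Such a difference equals the product of its steps, which proves (\ref{on}).

\medskip\noindent
\emph{Step 6: joining the frames.}
Let $\chi$ be the Hermite polynomial of degree $2D-1$ such that $\chi$ vanishes to order $D$ at $0$ and $1-\chi$ vanishes to order $D$ at $1$. Put $\chi_\theta=\prod_{w\in W_\theta}\chi(\xi_w)$, and order the frames in any way.

A \emph{mode} is either a frame $\theta$, with weight $\chi_\theta$, or a pair of frames $\theta>\theta'$, with weight $-\chi_\theta\chi_{\theta'}$. In both cases $\theta$ is its \emph{leading frame}. A weight has degree at most $24D$. It involves only the switches of the frames in the mode, and each of its monomials is divisible by $\xi_w^D$ for each such switch.

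For a $d$-tuple of modes, one in each block, expand the product of the weights as $\sum_\nu\omega_\nu\prod_w\xi_w^{\nu_w}$. Apply Steps 4 and 5 with the leading frames, and form $\sum_\nu\sum_{|\mu|\le D}\omega_\nu G_{\mu,\nu}$. Let $G$ be the sum of these functions over all tuples of modes. The number of terms is bounded by a constant. Collecting equal linear forms and returning to the original units, we get $G(\xi)=\sum_{t\in\cV}g_t(t(\eta\xi))$. Now (\ref{gbound}) implies (\ref{step1}).

To prove (\ref{step2}), let $|\xi-\Xi(\tau)|\le\delta':=\delta/\eta\le1$ with $\tau\in[0,L/\eta]^d$. In each block, choose an interval $[m_p,m_p+1]\subset[0,L/\eta]$ with integer endpoints that contains $\tau_p$. It determines two live frames.

If a tuple of modes contains a frame that is not live, then it contributes at most $CA'\delta'^D$, by (S3) and (\ref{off}). For each of the remaining $3^d$ tuples, the leading frame in block $p$ is that of $m_p$ or $m_p+1$. Hence (S1) and the Lipschitz bound for $\Xi$ allow us to apply (\ref{on}). The tuple contributes the product of its weights at $\bar\xi$, which is bounded, times a Taylor polynomial $P_i(\xi)$ with $|\xi-\Xi^i|\le b^K+4$. For this polynomial, $|P_i(\xi)-\tilde F(\xi)|\le CZ$.

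In each block, the three weights formed from the live frames $\theta,\theta'$ add up to
$$1-\big(1-\chi_\theta(\bar\xi)\big)\big(1-\chi_{\theta'}(\bar\xi)\big).$$
By (S2), this differs from $1$ by at most $C\delta'^D$. Finally, $|\tilde F(\xi)|\le A$ because $T(u',\delta)\subset T(u,4\rho)$. Altogether, $|G(\xi)-\tilde F(\xi)|\le C(Z+A'\delta'^D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Parameters.}
Choose $\ve\le1/2$ with $1/\ve\in\N$ and
$$(1-\ve)^2>(1-\gamma/2)(1+2\ve/d).$$
For $\beta\in[\beta_0,\beta_1]$, put $\beta'=(1-\ve)^2\beta$ and $\alpha'=(1-\gamma/2)\beta/d>\alpha$. Then $\beta'-\alpha'(d+2\ve)$ has a positive lower bound on $[\beta_0,\beta_1]$. Let $R=2(d+1)/\ve$, and choose $D\in\N$ with
\begin{equation}\label{Dchoice}
 \ve D\ge R\beta_1+1 .
\end{equation}
Let $I$ be a multiple of $1/\ve$ and put $E=\ve I$. Then $K+I=(d+\ve)I+2D+2d+5$. We fix $I$ so large that $I\ge E+3$ and, for all $\beta\in[\beta_0,\beta_1]$,
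\begin{equation}\label{Ichoice}
 K+I\le(d+2\ve)I,\qquad 24dD^2+\alpha'(K+I)\le\beta'I .
\end{equation}
Take $N$ and $\cV$ from Proposition \ref{prop:step}. Let $L_0\ge\max\{3N,D+2\}$ be a power of $3$.

\medskip\noindent
\emph{One sequence of scales.}
Let $b_0\ge\max\{b_*,L_0\}$ be a sufficiently large power of $3$. The constants $C$ in the induction below do not depend on $b_0$, $n$, or $\beta$. Put
$$b_n=b_0^{R^n},\qquad L_n=L_0^{n+1}\le b_n,$$
and let $\eta_n,\sigma_n,\rho_n$ be the scales belonging to $b_n$. By the choice of $R$ and by (\ref{Ichoice}),
\begin{equation}\label{sep}
 \sigma_{n+1}\le\rho_{n+1}\le\eta_n^2,\qquad b_n^{24dD^2}\sigma_n^{\beta'}\le\eta_n^{\alpha'} .
\end{equation}
Start with $u_{-1}=0$, and obtain $u_n$ from $u_{n-1}$ by Proposition \ref{prop:step} with $b_n$ and $L_n$. This is possible because $3L_{n-1}\le L_n/N$. The maps $u_n$ converge uniformly to a map $u$, and $\|u-u_n\|_\infty\le4\rho_{n+1}$.

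If $\rho_{n+1}\le|x-x'|<\rho_n$, then
$$|u(x)-u(x')|\le(3L_n+8)|x-x'|,\qquad R^n\le\log\frac1{|x-x'|}.$$
Since $u$ is bounded, it has the modulus of continuity in (i), with $\kappa=\log L_0/\log R$.

Now let $f_0,f_1,\dots$ be smooth functions on $\R^d$ with
\begin{equation}\label{pieces}
 \|\partial^\mu f_n\|_\infty\le\sigma_n^{\beta'-(1-\ve)|\mu|}\qquad(|\mu|\le D+1).
\end{equation}
Regard them as functions on $\R^{d(N+1)}$ that depend only on $x$. Put $F_{-1}=0$. At stage $n$, apply the linear map of Proposition \ref{prop:step} to $F=F_{n-1}+f_n$. Call the result $(g_{n,t})_{t\in\cV}$, and define the new residual
$$F_n=F_{n-1}+f_n-\sum_{t\in\cV}g_{n,t}\circ t .$$
We show by induction that
\begin{equation}\label{ind}
 \|g_{n,t}^{(l)}\|_\infty\le3C_*\eta_n^{\alpha'-l}\quad(0\le l\le D+1),\qquad
 \sup_{T(u_n,4\rho_{n+1})}|F_n|\le\sigma_{n+1}^\beta .
\end{equation}

Assume (\ref{ind}) for all earlier stages. For $n\ge1$, (\ref{pieces}) and (\ref{ind}) bound the derivatives of order $D+1$ of $F_{n-1}$ by
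$$C\sum_{m<n}\eta_m^{-D-1}\le2C\eta_{n-1}^{-D-1}.$$
For $n=0$ these derivatives vanish. By (\ref{sep}), $\sigma_n/\eta_{n-1}\le\sigma_n^{1/2}\le\sigma_n^\ve$. Together with (\ref{pieces}), this gives $Z\le C\sigma_n^{\ve D}$ for the function $F=F_{n-1}+f_n$. If $b_0$ is large, (\ref{Dchoice}) implies $Z\le\sigma_n^\beta$, and therefore
$$A\le Z+\sigma_n^\beta+\sigma_n^{\beta'}\le3\sigma_n^{\beta'},\qquad A'\le3\eta_n^{\alpha'} .$$
The first part of (\ref{ind}) now follows from (\ref{step1}). For the second part, use (\ref{step2}) with $\delta=4\rho_{n+1}\le4\eta_n^2\le\eta_n$. On $T(u_n,4\rho_{n+1})$ we get
$$|F_n|\le C\big(\sigma_n^{\ve D}+\eta_n^D\big)\le2C\sigma_n\cdot\sigma_n^{R\beta}\le\sigma_{n+1}^\beta,$$
again for large $b_0$. This completes the induction.

Since $\lceil\alpha\rceil\le D+1$, interpolation between consecutive derivatives in (\ref{ind}) gives $\|g_{n,t}\|_{C^\alpha}\le C\eta_n^{\alpha'-\alpha}$. Thus $g_t=\sum_ng_{n,t}$ converges in $C^\alpha(\R)$, with norm at most $C$. The point $\Gamma_u(x)$ lies in $T(u_n,4\rho_{n+1})$ for every $n$, so $F_n(\Gamma_u(x))\to0$. That is,
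\begin{equation}\label{oneseq}
 \sum_{n\ge0}f_n(x)=\sum_{t\in\cV}g_t\big(t(\Gamma_u(x))\big)\qquad\text{for all }x\in[0,1]^d .
\end{equation}
The $g_t$ depend linearly on $(f_n)$. The map $u$ depends neither on $(f_n)$ nor on $\beta$.

\medskip\noindent
\emph{Finitely many sequences cover all scales.}
Fix an integer $h_0\ge1/\ve$ such that the preceding argument applies to $b_0=3^h$ for all integers $h\ge h_0$. The numbers
$$s=hR^n,\qquad h_0\le h<Rh_0,\quad n\ge0,$$
are distinct. If $s^-$ is the predecessor of $s$ among them, then $s\le(1+1/h_0)s^-$, and so $s^-\ge(1-\ve)s$.

Extend $f\in C^\beta([0,1]^d)$ to $C^\beta(\R^d)$ by a bounded linear operator \citep[Chapter VI]{Stein70}. Let $\phi$ be a real Schwartz function whose Fourier transform has compact support and equals one near the origin. Put $\Omega_s=3^{(1-\ve)Is}$, and let $S_sf$ be the convolution of $f$ with $\Omega_s^d\phi(\Omega_s\,\cdot)$. All moments of $\phi$ of positive order vanish, so Taylor's theorem gives
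$$\|f-S_sf\|_\infty\le C\,\Omega_s^{-\beta}\|f\|_{C^\beta}.$$
Define $f_{[s]}=S_sf-S_{s^-}f$, with $f_{[h_0]}=S_{h_0}f$. Then $f=\sum_sf_{[s]}$ absolutely and uniformly. Bernstein's inequality and $\Omega_{s^-}\ge\Omega_s^{1-\ve}$ yield
$$\|\partial^\mu f_{[s]}\|_\infty\le C_0\|f\|_{C^\beta}\,\Omega_s^{|\mu|-(1-\ve)\beta}\qquad(|\mu|\le D+1).$$
Here $C_0$ does not depend on $s$ or $f$, and it is enlarged to cover the first term.

For fixed $h$ and $b_0=3^h$, we have $\Omega_{hR^n}=\sigma_n^{-(1-\ve)}$. Hence the sequence $f_n=f_{[hR^n]}$ satisfies (\ref{pieces}) up to the factor $C_0\|f\|_{C^\beta}$. By linearity, (\ref{oneseq}) applies to it. Summing over $h$ gives (\ref{KA}) with $Q=(R-1)h_0|\cV|$ and proves (ii). Each inner function is a linear combination of the identity and the coordinates of one of the finitely many maps $u$, which proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
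Let $J$ be a compact interval containing the ranges of all features. The map $(g_q)\mapsto\sum_qg_q\circ\Psi_q$ is bounded from $C^a(J)^Q$ to the space of bounded functions on $[0,1]^d$. Its range is a Banach space in the quotient norm, and it contains $C^\beta([0,1]^d)$. By the closed graph theorem, this inclusion is bounded.

So the unit ball of $C^\beta$ is represented by outer functions from a fixed ball of $C^a(J)$. Covering the latter with accuracy $\delta/Q$ and applying Theorem \ref{thm:known}(i) twice, we obtain $\delta^{-d/\beta}\le C\delta^{-1/a}$ for all small $\delta$. Hence $a\le\beta/d$.

For the second assertion, fix $x_3,\dots,x_d$ and apply Theorem \ref{thm:known}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
We use a standard leave-one-out argument, compare \citet{FW02}. Take $n+1$ observations. Let $\mathbf K$ be the Gram matrix of $k$ at the points $\Psi(X_i)$, and put $S=\mathbf K(\mathbf K+n\lambda_n\mathbf I)^{-1}$. Write $\mathbf Y=(Y_i)$, $\mathbf f=(f(X_i))$, and $\epsilon_i=Y_i-f(X_i)$.

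Let $\hat y_i$ be the unclipped prediction at $X_i$ computed from the other $n$ observations. Replacing $Y_i$ by $\hat y_i$ in the full problem reproduces this leave-one-out solution. Hence $(S\mathbf Y)_i=(1-S_{ii})\hat y_i+S_{ii}Y_i$, that is,
$$(1-S_{ii})\big(\hat y_i-f(X_i)\big)=(S\mathbf Y-\mathbf f)_i-S_{ii}\epsilon_i .$$
If $S_{ii}\le1/2$, we use this identity and the fact that clipping does not increase the error. If $S_{ii}>1/2$, the clipped squared error is at most $4M^2\le8M^2S_{ii}$. In both cases the clipped squared error is at most
$$8(S\mathbf Y-\mathbf f)_i^2+8S_{ii}(\epsilon_i^2+M^2).$$
Average over $i$ and take expectations, first conditionally on the inputs. By exchangeability and $\operatorname{tr}S^2\le\operatorname{tr}S$,
\begin{equation}\label{loo}
 \mathbb E\int(\hat f_n-f)^2d\mathrm P_X\le\frac{8\,\mathbb E\|S\mathbf f-\mathbf f\|_2^2+24M^2\,\mathbb E\operatorname{tr}S}{n+1}.
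\end{equation}

Put $m=\lceil n^{1/(2\alpha+1)}\rceil$, so that $\lambda_n$ is of order $m^{-2r}$. By Theorem \ref{thm:main}, $f=\sum_qg_q\circ\Psi_q$ with periodic $g_q$ and $\|g_q\|_{C^\alpha}\le CM$. The smooth dyadic block of $g_q$ at frequency $2^l$ has supremum norm at most $CM2^{-l\alpha}$, and therefore $H_0$-norm at most $CM2^{l(r-\alpha)}$. Let $h_q$ be the sum of the blocks with $2^l\le m$, and let $h(z)=\sum_qh_q(z_q)$. Since $r>\alpha$, Theorem \ref{thm:known}(iii) gives
$$\|h\circ\Psi-f\|_\infty\le CMm^{-\alpha},\qquad \|h\|_H\le CMm^{r-\alpha}.$$
The vector $S\mathbf f$ is the regularized fit to the noiseless values. Comparison with $h$ yields
$$\|S\mathbf f-\mathbf f\|_2^2\le(n+1)\|h\circ\Psi-f\|_\infty^2+n\lambda_n\|h\|_H^2\le CM^2(n+1)m^{-2\alpha}.$$

Finally, split $\mathbf K=\mathbf K'+\mathbf K''$ according to $|j|\le m$ and $|j|>m$ in the definition of $k_0$. Both matrices are positive semidefinite. The rank of $\mathbf K'$ is at most $Q(2m+1)$, and $\operatorname{tr}\mathbf K''\le C(n+1)m^{1-2r}$. Use $S\preceq\mathbf I$ on the range of $\mathbf K'$ and $S\preceq\mathbf K/(n\lambda_n)$ on its null space. This gives
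$$\operatorname{tr}S\le Q(2m+1)+\frac{\operatorname{tr}\mathbf K''}{n\lambda_n}\le Cm .$$
Thus (\ref{loo}) is at most $CM^2(m^{-2\alpha}+m/n)$, which proves the theorem.
\end{proof}

\end{document}
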